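# Critical Block Lengths for Rank-Based Estimation of the Variance of Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which block lengths can be used in the rank-based subsampling estimator of Dehling, Fried, Sharipov, Vogel and Wornowizki for the limit variance of $(F(X_k))$. The data are a stationary functional of a strongly mixing process and have a continuous distribution function $F$. The mixing coefficients are $O(m^{-a})$ and the $L_1$-approximation coefficients of $F(X_k)$ are $O(m^{-b})$, where $0<a,b<1$. We assume that $(F(X_k))$ has absolutely summable covariances and that its partial sums have Brownian finite-dimensional limits. If $F$ is known, all block lengths $l_n\to\infty$ with $l_n=o(n)$ can be used. With ranks, $L_2$-consistency holds throughout this class if and only if $l_n=o(n^{\min(a,b)})$. We also find the critical exponent for consistency in probability, which has three regimes. As a consequence, the two-sample Wilcoxon statistic is asymptotically linear if $a>1/3$ and $b>1/2$, and neither threshold can be lowered. If no rates are prescribed, no estimator of any kind is consistent for all such processes. The counterexamples are built from nontransitive dice.

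## 1. Introduction and Main Results

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process with continuous marginal distribution function $F$, and put $U_i=F(X_i)$. To apply rank tests to such data, one needs an estimate of
$$\sigma_F^2=\operatorname{Var}(U_1)+2\sum_{j=2}^\infty \operatorname{Cov}(U_1,U_j).\tag{1}$$
Given a block length $l=l_n\le n$, let $k=[n/l]$ and $B_i=\{(i-1)l+1,\dots,il\}$. For $v\in\mathbb R^n$, write $\bar v$ for the overall mean and $\bar v_{(i)}$ for the mean over $B_i$, and set
$$\mathcal D(v)=\sqrt{\frac{\pi l}{2}}\;\frac1k\sum_{i=1}^k|\bar v_{(i)}-\bar v|.$$
Let $U=(U_1,\dots,U_n)$ and $\rho=(\hat F_n(X_1),\dots,\hat F_n(X_n))$, where $\hat F_n$ is the empirical distribution function. Dehling et al. (2013) introduced the estimators
$$D_n=\mathcal D(U),\qquad \hat D_n=\mathcal D(\rho)$$
of $\sigma_F$. Only the second can be computed when $F$ is unknown. We call $(l_n)$ *admissible* if $l_n\to\infty$ and $l_n=o(n)$.

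Their Theorem 1.2 gives $L_2$-consistency of $\hat D_n$ for admissible $l_n=o(\sqrt n)$. Its hypotheses include a Lipschitz $F$, the mixing rate $m^{-8}$ and the approximation rate $m^{-12}$. Their proof also treats almost sure negligibility of $\hat D_n-D_n$ for $l_n=o(n/\log\log n)$. The estimator has been used in change-point tests by Dehling et al. (2015) and by Dehling, Vuk and Wendler (2022). For two adjacent samples from one series, Dedecker and Saulière (2016) obtained $L_2$-consistency of a rank-based covariance sum with $o(\sqrt n/\log n)$ lags, under summable $\beta$-dependence coefficients.

Ordinary subsampling needs much less. Once a limit law and suitable uniform integrability are given, strong mixing at any rate is enough; see Carlstein (1986) and Politis and Romano (1994). We show that this principle fails when $F$ is replaced by $\hat F_n$, and we locate the point of failure.

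Assume that $X_i=f((Y_{i+j})_{j\in\mathbb Z})$ for a stationary process $(Y_i)$. Its values may lie in any Polish space, since these can be coded by real numbers. With $\mathcal F_i^j=\sigma(Y_i,\dots,Y_j)$, put $\alpha_0=1$ and
$$\alpha_m=\sup_{A\in\mathcal F_{-\infty}^0,\;B\in\mathcal F_m^\infty}|P(A\cap B)-P(A)P(B)|,\qquad \phi_m=\min_V E|U_0-V|,$$
where $V$ runs over the $\mathcal F_{-m}^m$-measurable variables. If $F$ is Lipschitz, then $\phi_m$ is at most a constant times $E|X_0-E(X_0\mid\mathcal F_{-m}^m)|$, the coefficient used by Dehling et al. (2013). If $X_0$ is uniform on $[0,1]$, the two agree up to a factor $2$.

We use the following condition.

**(B)** The series (1) converges absolutely, and the finite-dimensional distributions of $n^{-1/2}\sum_{i=1}^{[nt]}(U_i-\frac12)$ converge to those of a Brownian motion with variance $\sigma_F^2$.

Under (B), $D_n\to\sigma_F$ in $L_2$ for every admissible $(l_n)$; see Proposition 3.1. Let $\mathcal P(a,b)$ be the class of processes with continuous $F$ that satisfy (B) and have a representation with
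$$\alpha_m=O(m^{-a}),\qquad \phi_m=O(m^{-b}).$$
For the slow rates considered below, (B) is a separate assumption.

Our counterexamples lie in the class $\mathcal M$ of stationary ergodic processes for which $X_i$ is uniform on $[0,1]$ and $(X_i-\frac12)$ is a martingale difference sequence. These processes have a Lipschitz $F$, and by Lemma 4.3 they satisfy (B) with $\sigma_F^2=1/12$.

**Theorem 1.1.** *(i) Let $F$ be continuous. With an absolute constant $C$,*
$$E(\hat D_n-D_n)^2\le C\,\frac ln\sum_{m=0}^n(\alpha_m+\phi_m).$$
*If $\sum_m(\alpha_m+\phi_m)<\infty$, then $\hat D_n\to\sigma_F$ in $L_2$ for every admissible $(l_n)$.*

*(ii) Let $a,b>0$ with $c=\min(a,b)<1$, and let $(l_n)$ be admissible. Then $\hat D_n\to\sigma_F$ in $L_2$ for all processes in $\mathcal P(a,b)$ if and only if $l_n=o(n^c)$. A single process in $\mathcal M\cap\mathcal P(a,b)$ is a counterexample for all other admissible sequences.*

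Thus, given (B), the exponents $8$ and $12$ can both be replaced by $1/2$ for the range $l_n=o(\sqrt n)$. Neither can be replaced by a smaller number.

The failure in Theorem 1.1 is caused by rare events. For typical samples the threshold is higher, and the two rates interact. For $0<a,b<1$ let $\kappa=\min(\kappa_1,\kappa_2,\kappa_3)$, where
$$\kappa_1=\frac{2a}{1-a},\qquad \kappa_2=\frac{2a}{(1+a)(1-b)},\qquad \kappa_3=\frac{2b}{(1-b)(1+2b)}.$$

**Theorem 1.2.** *Let $0<a,b<1$ and let $(l_n)$ be admissible.*

*(i) If $l_n=O(n^\gamma)$ for some $\gamma<\kappa$, then $\hat D_n\to\sigma_F$ in probability for every process in $\mathcal P(a,b)$.*

*(ii) If $\limsup l_n/n^\kappa=\infty$, then there is a process in $\mathcal M\cap\mathcal P(a,b)$ for which $\hat D_n$ is not bounded in probability.*

The exponent $\kappa_1$ comes from mixing alone and $\kappa_3$ from approximation alone. The mixed exponent can be the smallest: for $(a,b)=(1/6,1/4)$ the three values are $2/5$, $8/21$ and $4/9$. We do not decide the boundary case where $l_n=O(n^\kappa)$ but (i) does not apply.

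We have $\kappa>1$ exactly when $a>1/3$ and $b>1/2$. Blocks of length proportional to $n$ therefore lead to a result on the centered Wilcoxon rank sum
$$W_n(\tau)=n^{-1/2}\sum_{s=1}^{[\tau n]}(\rho_s-\bar\rho).$$

**Corollary 1.3.** *Let $0<a,b<1$. If $a>1/3$ and $b>1/2$, then for every process in $\mathcal P(a,b)$ and every $\tau\in(0,1)$,*
$$W_n(\tau)=n^{-1/2}\sum_{s=1}^{[\tau n]}(U_s-\bar U)+o_P(1)\ \xrightarrow{\ d\ }\ N\big(0,\tau(1-\tau)\sigma_F^2\big).$$
*If $a<1/3$ or $b<1/2$, there are a process in $\mathcal M\cap\mathcal P(a,b)$ and a $\tau\in(0,1)$ for which $W_n(\tau)$ is not bounded in probability.*

The linear approximation itself does not use (B). For adjacent samples, Dedecker and Saulière (2016) prove it under summability of their dependence coefficients. Dehling et al. (2015) prove it uniformly in $\tau$ for functionals of absolutely regular processes, under conditions that include $\sum m\beta_m<\infty$.

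By Theorem 1.1(i), any prescribed rate of decay of $\alpha_m+\phi_m$ allows consistent estimation under (B), provided $l_n$ grows slowly enough. Without a prescribed rate, neither a data-driven block length nor a different method can help.

**Theorem 1.4.** *Let $\hat\sigma_n=\hat\sigma_n(X_1,\dots,X_n)$ converge in probability to $\sigma_F$ for every stationary process that has a Lipschitz $F$ and is $m$-dependent for some $m$. Then there are an absolutely regular process in $\mathcal M$ and integers $n_j\to\infty$ such that $\hat\sigma_{n_j}\to\infty$ in probability.*

Hence no estimator is consistent for all absolutely regular processes with Lipschitz $F$ that satisfy (B), although $D_n$ converges to $\sigma_F$ for each of them. Müller (2007) showed that long-run variance estimators are fragile along sequences of contaminated models. Theorem 1.4 concerns one fixed stationary process.

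## 2. Examples built from nontransitive dice

Let $\lambda$ be Lebesgue measure on $[0,1]$. For signed measures define the antisymmetric form
$$\omega(\nu,\nu')=\iint\operatorname{sgn}(x-y)\,\nu(dx)\,\nu'(dy).$$
Let $G_1,G_2,G_3$ be the uniform distributions on $\bigcup_{j\in S}[\frac{j-1}9,\frac j9)$ for $S=\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$, respectively. Each of these dice beats the next in five of nine cases. With indices taken modulo $3$,
$$\int x\,G_i(dx)=\tfrac12,\qquad \tfrac13(G_1+G_2+G_3)=\lambda,\qquad \omega(G_i,G_{i+1})=\tfrac19.\tag{2}$$
This is the classical triple from the magic square. The phenomenon goes back to Steinhaus and Trybuła (1959), and Brown and Hettmansperger (2002) discussed its effect on rank tests for several independent samples.

All our examples follow one scheme. An i.i.d. sequence of *marks*, generating a $\sigma$-field $\mathcal H$, determines a stationary sequence $(\nu_t)$ of absolutely continuous distributions on $[0,1]$. Given $\mathcal H$, the $X_t$ are drawn independently from $\nu_t$, using further i.i.d. *noise* variables. The process is a functional of an i.i.d. sequence and hence ergodic. If every $\nu_t$ has mean $\frac12$ and $E\nu_t=\lambda$, it belongs to $\mathcal M$.

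**Lemma 2.1.** *In this scheme, let $v_s=\frac1{2n}\sum_{t=1}^n\omega(\nu_s,\nu_t)$. Then $\bar v=0$ and*
$$E\big(|\hat D_n-\mathcal D(v)|\;\big|\;\mathcal H\big)\le 2 .$$

*Proof.* Antisymmetry gives $\bar v=0$. Almost surely there are no ties, so $\bar\rho=(n+1)/(2n)$ and $E(\rho_s\mid\mathcal H)=\bar\rho+v_s$. Up to a constant, $\sum_{s\in B_i}\rho_s$ equals
$$\frac1n\sum_{s\in B_i}\sum_{t\notin B_i}1\{X_t\le X_s\}.$$
Changing one observation changes this sum by at most $1$ if its index lies in $B_i$, and by at most $l/n$ otherwise. By Lemma 4.4, its conditional variance is at most $l$. Hence $E(\mathcal D(\rho-v)\mid\mathcal H)\le\sqrt{\pi/2}$. The claim follows because $\mathcal D$ is a seminorm. ∎

The mark at time $t$ will specify which *episodes* start at $t$. An episode is a finite interval of integers, possibly carrying a label. Let $\theta_m$ be the probability that some episode contains both $0$ and $m$.

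Recall that the absolute regularity coefficient $\beta_m\ge\alpha_m$ of a process $(Z_t)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge m}$ and the product of their laws.

**Lemma 2.2.** *Let $Z_t$ be determined, in a shift-invariant way, by the episodes containing $t$ and the noise at time $t$. Then $(Z_t)$ has $\beta_m\le2\theta_m$ for $m\ge1$. Moreover, with probability at least $1-\theta_m$, the variable $Z_0$ equals a function of the marks and noise at times $-m,\dots,0$.*

*Proof.* Recompute $(Z_t)_{t\ge m}$ after discarding all episodes that start at or before time $0$. The result is independent of $(Z_t)_{t\le0}$, and it differs from the original with probability at most $\theta_m$. This proves the first claim. For the second, discard the episodes that start before $-m$. ∎

## 3. Proofs

Since $F$ is continuous, $\rho_s=n^{-1}\#\{t\le n:U_t\le U_s\}$ almost surely. Since $kl\ge n/2$,
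$$|\hat D_n-D_n|\le\mathcal D(\rho-U),\qquad \mathcal D(v)\le\frac{4\sqrt l}{n}\sum_{s=1}^n|v_s|.\tag{3}$$

We need approximations with exactly uniform marginals. Adjoin to $(Y_t)$ an independent i.i.d. uniform sequence $(\xi_t)$. This does not change $\alpha_m$. Let $V\in[0,1]$ attain $\phi_q$, let $H$ be its distribution function, and put
$$U_0^{(q)}=H(V-)+\xi_0\big(H(V)-H(V-)\big).$$
This variable is uniform, and $V=H^{-1}(U_0^{(q)})$. Therefore
$$E|U_0^{(q)}-V|=\int_0^1|H(x)-x|\,dx\le E|U_0-V|.$$
By shifting we obtain uniform, $\mathcal F_{t-q}^{t+q}$-measurable variables $U_t^{(q)}$ with
$$E|U_t-U_t^{(q)}|\le2\phi_q.\tag{4}$$

We begin with the case of known $F$, where the arguments are standard.

**Proposition 3.1.** *Under (B), $D_n\to\sigma_F$ in $L_2$ for every admissible $(l_n)$. Condition (B) holds if $\sum_m(\alpha_m+\phi_m)<\infty$.*

*Proof.* Let $Z_i=l^{-1/2}\sum_{s\in B_i}(U_s-\frac12)$. Replacing $\bar U$ by $\frac12$ changes $D_n$ by $O(\sqrt{l/n})$ in $L_2$. By (B), $Z_1$ is asymptotically $N(0,\sigma_F^2)$ and $EZ_1^2\to\sigma_F^2$, so $Z_1^2$ is uniformly integrable. For fixed $r$, (B) thus gives
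$$E\Big(\frac1r\sum_{i=1}^r\sqrt{\tfrac\pi2}\,|Z_i|-\sigma_F\Big)^2\to\Big(\frac\pi2-1\Big)\frac{\sigma_F^2}{r}.$$
Divide the $k$ blocks into groups of $r$, with fewer than $r$ left over. Stationarity and Minkowski's inequality give $\limsup\|D_n-\sigma_F\|_2\le\sigma_F/\sqrt r$. Now let $r\to\infty$.

In the summable case, (4) gives $|\operatorname{Cov}(U_0,U_j)|\le C(\alpha_{[j/3]}+\phi_{[j/3]})$, and Lemma 4.2 gives the central limit theorem. It remains to show that increments of the partial sums over disjoint intervals are asymptotically independent.

Take $q=[n^{3/4}]$. Delete the first $3q$ terms of each increment, and replace $U_t$ by $U_t^{(q)}$ in the others. As $\phi_q=O(1/q)$, the error in $L_1$ is $O(\sqrt q+n\phi_q)=o(\sqrt n)$. The new increments depend on stretches of $(Y_t)$ at distance at least $q$ from each other, and $\alpha_q\to0$. ∎

**Proof of Theorem 1.1.** (i) Let $H_n$ be the empirical distribution function of $U_1,\dots,U_n$. If it has a jump of size $h$ at $u$, and $p=H_n(u)$, then
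$$\int_{p-h}^p|y-u|\,dy\ge h\max\big(|p-\tfrac h2-u|,\tfrac h4\big)\ge\tfrac h3|p-u|.$$
Summing over the jumps, we get
$$\frac1n\sum_{s=1}^n|\rho_s-U_s|\le3\int_0^1|H_n^{-1}(y)-y|\,dy=3\int_0^1|H_n(x)-x|\,dx.$$
By (3), it follows that
$$E(\hat D_n-D_n)^2\le144\,l\int_0^1\operatorname{Var}H_n(x)\,dx.$$
We bound this integral through covariances, as in Dedecker and Prieur (2005). We have
$$\int_0^1\operatorname{Cov}(1\{U_s\le x\},1\{U_t\le x\})\,dx=\tfrac23-E\max(U_s,U_t).$$
Let $q=[|s-t|/3]$. Replacing $U_s,U_t$ by $U_s^{(q)},U_t^{(q)}$ changes this quantity by at most $4\phi_q$. After the replacement it is at most $\alpha_q$. Summation over $s,t$ proves the inequality, and Proposition 3.1 gives the second assertion.

(ii) Sufficiency follows from (i) and Proposition 3.1. For necessity, take marks $(L_t,i_t)$ with independent components. Here $i_t$ is uniform on $\{1,2,3\}$, and $P(L_t\ge x)=x^{-1-c}$ for $x=1,2,\dots$. At time $t$ the episode $[t,t+2L_t)$ starts. Then
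$$\theta_m\le\sum_{j\ge0}P(2L_0>m+j)=O(m^{-c}).$$
Each $s$ lies in at least one episode, and almost surely in only finitely many. If the earliest of them starts at $t$, put $\nu_s=G_{i_t}$ when $s<t+L_t$, and $\nu_s=G_{i_t+1}$ otherwise.

By (2), the process belongs to $\mathcal M$. Lemma 2.2 gives two representations of it. One has $\alpha_m=O(m^{-c})$ and $\phi_m=0$. The other has an i.i.d. underlying sequence and $\phi_m=O(m^{-c})$. So the process lies in $\mathcal P(a,b)$.

Let $E_n$ be the event that the earliest episode containing $1$ starts at some $t\in[-2n,-n]$ and satisfies $t+L_t\in[n/3,2n/3]$. For each such $t$, the condition on $L_t$ has probability at least a constant times $n^{-1-c}$. Independently of this, with probability at least $1-\theta_n$ no earlier episode contains $1$. The events for different $t$ are disjoint, so $P(E_n)\ge c'n^{-c}$ for large $n$, with $c'>0$.

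On $E_n$, this episode determines all of $\nu_1,\dots,\nu_n$. By (2), $v_s\ge1/54$ for $1\le s<n/3$. For large $n$, this range contains at least $k/4$ blocks, so $\mathcal D(v)\ge\sqrt l/216$. Lemma 2.1 and the conditional Jensen inequality give, for large $n$,
$$E(\hat D_n-\sigma_F)^2\ge P(E_n)\big(\sqrt l/216-3\big)^2\ge c''\,l\,n^{-c}$$
with $c''>0$. ∎

To prove Theorem 1.2 we use a norm adapted to ranks. Fix $n\ge2$ and $J=\lceil\log_2n\rceil$. Let $\mathcal I$ be the set of half-open dyadic subintervals of $[0,1)$ with lengths $2^{-1},\dots,2^{-J}$, and define
$$\Phi(x)=\big(1_I(x)-|I|\big)_{I\in\mathcal I}.$$
In the Euclidean norm, $\|\Phi(x)\|^2\le J$. For a sample $u\in[0,1)^m$ with empirical distribution $\mu$, put
$$\bar\Phi(u)=\frac1m\sum_{s=1}^m\Phi(u_s)=\big(\mu(I)-|I|\big)_{I\in\mathcal I}.$$

**Lemma 3.2.** *Let $u,u'\in[0,1)^m$, let $d_s=|u_s-u_s'|+2^{-J}$, and let $\bar d$ be the mean of the $d_s$. Call $(s,t)$ close if $|u_s-u_t|\le3\max(d_s,d_t)$. Let $\Pi$ be the proportion of close pairs among all $m^2$ ordered pairs. Then*
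$$\Pi\le72\big(\bar d+\|\bar\Phi(u)\|^2\big),\qquad \|\bar\Phi(u)-\bar\Phi(u')\|^2\le12J\,\Pi .$$

*Proof.* By symmetry,
$$\Pi\le\frac2m\sum_s\mu([u_s-3d_s,u_s+3d_s]).$$
If $3d_s>\frac12$, the $s$th term is at most $6d_s$. Otherwise choose $I_s\in\mathcal I$ containing $u_s$ with $3d_s\le|I_s|<6d_s$. Write $I^*$ for the union of $I$ and its at most two neighbors of the same length. The $s$th term is then at most $\mu(I_s^*)$.

Call $I$ *heavy* if $\mu(I^*)>2|I^*|$. If $I_s$ is not heavy, then $\mu(I_s^*)\le36d_s$. For the remaining indices,
$$\frac1m\sum_{s:\,I_s\text{ heavy}}\mu(I_s^*)\le\sum_{I\text{ heavy}}\mu(I^*)^2\le4\sum_{I\in\mathcal I}\big(\mu(I^*)-|I^*|\big)^2\le36\|\bar\Phi(u)\|^2 .$$
This proves the first inequality.

For the second, fix a dyadic length $h$ and let $x_s=(1_I(u_s)-1_I(u_s'))_{|I|=h}$. Let $L=\{s:|u_s-u_s'|\ge h\}$. We always have $|\langle x_s,x_t\rangle|\le2$, and a nonzero product forces $|u_s-u_t|\le d_s+d_t+h$. For $s,t\in L$ this makes $(s,t)$ close. Hence $\|\sum_{s\in L}x_s\|^2\le2m^2\Pi$.

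For $s\notin L$, the vector $x_s$ vanishes unless $u_s$ and $u_s'$ lie in adjacent intervals. Let $n_z$ be the number of such $s$ for which the two intervals meet at $z$. Any two indices belonging to the same $z$ form a close pair. Therefore
$$\Big\|\sum_{s\notin L}x_s\Big\|^2\le4\sum_zn_z^2\le4m^2\Pi.$$
Altogether $\|\sum_sx_s\|^2\le12m^2\Pi$. Now sum over the $J$ lengths. ∎

The next bound is obtained by changing the approximation at each of a bounded number of time scales. Within one scale we subtract lagged conditional expectations, a familiar device; compare Dedecker and Merlevède (2008).

**Proposition 3.3.** *Let $0<a,b<1$, $\alpha_m=O(m^{-a})$ and $\phi_m=O(m^{-b})$. For each $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge2$ and $1\le m,q\le n$,*
$$E\Big\|\sum_{t=1}^m\Phi(U_t^{(q)})\Big\|\le Cn^\varepsilon\Big(m^{1/(1+a)}+\sqrt{m\min(m,q)^{1-b}}\Big).$$

*Proof.* Put $\Lambda=\min(m,q)^{1-b}$ and $T=m^{1/(1+a)}+\sqrt{m\Lambda}$. Define
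$$\Psi(x)=\min(\|x\|^2,T\|x\|),\qquad S_j=\sum_{t=1}^j\Phi(U_t^{(q)}),\qquad \psi(j)=\frac{E\Psi(S_j)}j.$$
We claim that, for integers $R\ge2$ and $p\ge1$ with $Rp\le m$,
$$\psi(Rp)\le CJ^2\big(\psi(p)+R(\Lambda+T^{1-a})\big).\tag{5}$$

Let $S_j'$ be the sums formed with $U_t^{(\min(p,q))}$. By (4),
$$E\big|U_t^{(q)}-U_t^{(\min(p,q))}\big|\le4\phi_p\,1\{p<q\}\le C\Lambda/p.$$
The function $g(y)=\min(y,T\sqrt y)$ is increasing and subadditive, with $g(y)\le y$ and $g(My)\le Mg(y)$ for $M\ge1$. As $2^{-J}\le\Lambda/p$, Lemma 3.2 yields
$$E\Psi(S_j)\le CJ\big(E\Psi(S_j')+j^2\Lambda/p\big),\tag{6}$$
and the same inequality with $S_j$ and $S_j'$ interchanged.

The vectors $\eta_i=S'_{ip}-S'_{(i-1)p}$ are centered, bounded in norm by $p\sqrt J$, and $\mathcal F_{(i-2)p+1}^{(i+1)p}$-measurable. Let $E_i$ denote conditional expectation given $\mathcal F_{-\infty}^{(i-3)p}$, and put $Q=\sum_{i=1}^RE_i\eta_i$. Apply Lemma 4.1 to $\eta_i$ and the unit vector in the direction of $E_i\eta_i$. This gives $E\|E_i\eta_i\|\le C\alpha_p\,p\sqrt J$. Since $\min(p,T)\le p^aT^{1-a}$, we obtain
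$$E\Psi(Q)\le\min(Rp\sqrt J,T)\,E\|Q\|\le CJR^2p\,T^{1-a}.$$

Let $\eta_i'=\eta_i1\{\|\eta_i\|\le T\}$ and $\eta_i''=\eta_i-\eta_i'$. Then $S'_{Rp}=Q+M'+M''$, where
$$M'=\sum_{i=1}^R(\eta_i'-E_i\eta_i'),\qquad M''=\sum_{i=1}^R(\eta_i''-E_i\eta_i'').$$
The terms of $M'$ within each residue class modulo $4$ are orthogonal. Hence $E\|M'\|^2\le4R\,E\|\eta_1'\|^2$. Also $E\|M''\|\le2R\,E\|\eta_1''\|$. It follows that
$$E\Psi(S'_{Rp})\le3\big(E\Psi(Q)+E\|M'\|^2+T\,E\|M''\|\big)\le C\big(JR^2p\,T^{1-a}+R\,E\Psi(S_p')\big).$$
Combining this with (6) for $j=Rp$, and with its counterpart for $j=p$, proves (5).

Now take $\delta=\varepsilon/3$ and $R=\lceil n^\delta\rceil$. If $R^i\le m$, then $i\le1/\delta$. We have $\psi(1)\le J$ and $m(\Lambda+T^{1-a})\le2T^2$. So iteration of (5) gives
$$E\Psi(S_{R^i})\le C J^{1+2/\delta}R\,T^2\le Cn^{2\delta}T^2.$$
As $\|x\|\le T+\Psi(x)/T$, we get $E\|S_{R^i}\|\le Cn^{2\delta}T$. The base $R$ expansion of $m$ splits $S_m$ into at most $R(1+1/\delta)$ sums of such lengths. Stationarity completes the proof. ∎

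From now on we write $a'=a/(1+a)$ and
$$e_1=(nl)^{-a'},\qquad e_2=n^{-a'}l^{-b/2},\qquad e_3=(nl^b)^{-b/(1+b)}.$$
Direct calculation shows that
$$\sqrt l\,e_i=\Big(\frac l{n^{\kappa_i}}\Big)^{\gamma_i},\qquad \gamma_1=\frac{1-a}{2(1+a)},\quad\gamma_2=\frac{1-b}2,\quad\gamma_3=\frac{(1-b)(1+2b)}{2(1+b)}.\tag{7}$$

**Proof of Theorem 1.2(i).** We show that for arbitrary $1\le l\le n$ and every $\varepsilon>0$,
$$\mathcal D(\rho-U)=O_P\big(n^{2\varepsilon}\sqrt l\,(e_1+e_2+e_3)\big).\tag{8}$$
The assertion then follows from (3), (7) and Proposition 3.1.

Let $q=\lceil(nl^b)^{1/(1+b)}\rceil$, so that $l\le q\le n$. We use Lemma 3.2 with $u_s=U_s^{(q)}$ and $u_s'=U_s$, $1\le s\le n$. Let $\mu$ be the empirical distribution of $u$, and $\mu_i$ that of its $i$th block. Let $\Gamma$ and $\Gamma_i$ be the corresponding values of $\|\bar\Phi\|$.

Put $\omega_J(x,y)=\operatorname{sgn}([2^Jx]-[2^Jy])$, and use the same symbol for the associated bilinear form on measures. If $(s,t)$ is not close, then
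$$1\{U_t\le U_s\}=\tfrac12+\tfrac12\omega_J(u_s,u_t).$$
Moreover, $\frac12+\frac12\int_0^1\omega_J(x,y)\,dy$ differs from $x$ by at most $2^{-J}$. Hence the numbers
$$r_s=\tfrac12\int\omega_J(u_s,y)\,(\mu-\lambda)(dy)$$
satisfy $n^{-1}\sum_s|\rho_s-U_s-r_s|\le\Pi+\bar d$.

By antisymmetry,
$$\bar r_{(i)}-\bar r=\tfrac12\omega_J(\mu_i-\mu,\mu-\lambda)=\tfrac12\omega_J(\mu_i-\lambda,\mu-\lambda).$$
Let $I'$ be the other half of the dyadic parent of $I$. Then
$$\omega_J(x,y)=\sum_{I\in\mathcal I}\pm1_I(x)1_{I'}(y),$$
with the plus sign when $I$ is the right half. The Cauchy–Schwarz inequality gives $|\bar r_{(i)}-\bar r|\le\frac12\Gamma_i\Gamma$. By (3) and Lemma 3.2,
$$\mathcal D(\rho-U)\le C\sqrt l\Big(\bar d+\Gamma^2+\Gamma\cdot\frac1k\sum_{i=1}^k\Gamma_i\Big).\tag{9}$$

By (4), $E\bar d\le Cq^{-b}\le Ce_3$. Put $z=\sqrt{q^{1-b}/n}\le n^{-b/2}$. Proposition 3.3 gives
$$E\Gamma\le Cn^\varepsilon(n^{-a'}+z),\qquad E\Gamma_i\le Cn^\varepsilon(l^{-a'}+l^{-b/2}).$$
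The first bracket is at most the second. Their product equals $e_1+e_2+zl^{-b/2}+zl^{-a'}$. By the choice of $q$, we have $zl^{-b/2}\le Ce_3$. The term $zl^{-a'}$ is at most $zl^{-b/2}$ if $a'\ge b/2$, and at most $e_1$ otherwise. Markov's inequality, applied separately to $\bar d$, $\Gamma$ and $k^{-1}\sum\Gamma_i$, turns (9) into (8). ∎

We prove the converse in a form that also covers a fixed number of blocks.

**Proposition 3.4.** *There is an integer $K$ with the following property. Let $0<a,b<1$, and let $l_j\to\infty$, $n_j\ge Kl_j$ and $l_j/n_j^\kappa\to\infty$. Then there is a process in $\mathcal M\cap\mathcal P(a,b)$ for which the estimators $\hat D_{n_j}$ with block lengths $l_j$ are not bounded in probability.*

*Proof.* By (7), after passing to a subsequence, the same $e_i$ is the largest of $e_1,e_2,e_3$ for all pairs $(l_j,n_j)$, and $\sqrt l\,e_i\to\infty$ along these pairs. We call this Case $i$. In Steps 1–3 we fix one pair $(l,n)$ with $l\ge2$.

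*Step 1: signals.* A signal with parameters $(q,N)$, where $1\le q\le N$ and $N\ge2$, is defined as follows. At each time, independently with probability $1/N$, an episode of length $q$ starts. It carries an independent symmetric sign. Let $\zeta_t$ be the sign of the most recently started episode containing $t$, and let $\zeta_t=0$ if there is none.

The number of starts in $(-N,N]$ is binomial with mean $2$. Hence
$$E\zeta_t=0,\qquad P(\zeta_t\ne0)\le\frac qN,\qquad E\Big(\sum_{t=1}^N|\zeta_t|\Big)^2\le6q^2.\tag{10}$$
With probability at least $c_0=1/48$, there is exactly one start in $(-N,N]$ and it lies in $[1,N/2]$. In that event
$$\Big|\sum_{t=1}^N\zeta_t\Big|=\sum_{t=1}^N|\zeta_t|\ge\frac q2.\tag{11}$$

We use two types of signal, each with an amplitude $A$ and weights $w_t$:

| type | $q$ | $A$ | $w_t$ |
|---|---|---|---|
| strong | $[N^{1/(1+a)}]$ | $1/4$ | $A\,1\{\zeta_t\ne0\}$ |
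| weak | $[(Nl^b)^{1/(1+b)}]$ | $l^{-b/2}/4$ | $A$ |

For both types, $w_t\zeta_t=A\zeta_t$. Take independent signals $\zeta^1$ with $N=l$ and $\zeta^2$ with $N=n$. In Case 1 both are strong. In Case 2 the first is weak and the second is strong. In Case 3 both are weak. In each Case $i$,
$$\frac{A_1q_1}{l}\cdot\frac{A_2q_2}{n}\ge\frac{e_i}{64}.\tag{12}$$

*Step 2: the building block.* Let $I$ be the interval centered at $\frac12$ of length $E(w_t^1+w_t^2)\le\frac12$. In Cases 2 and 3,
$$|I|\le l^{-b/2}.\tag{13}$$
In Case 2 this uses $e_2\ge e_1$, which implies $n^{-a'}\le l^{-a'}\le l^{-b/2}$.

Let $\lambda_I$ be the uniform distribution on $I$. For $r=1,2$, let $g_r$ be the image of $(G_r-\lambda)/2$ under the increasing affine map of $[0,1]$ onto $I$. Then $\lambda_I\pm g_r$ are probability measures. By (2), $g_r$ annihilates affine functions and $\omega(g_1,g_2)=1/36$.

At time $t$, select component $r\in\{1,2\}$ with probability $w_t^r$, and then draw $V_t$ from $\lambda_I+\zeta_t^rg_r$. With the remaining probability, draw $V_t$ uniformly from $[0,1]\setminus I$. The selection and the draw use separate noise variables. The conditional law of $V_t$ is
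$$\nu_t=\nu_t^0+A_1\zeta_t^1g_1+A_2\zeta_t^2g_2,$$
where $\nu_t^0$ is symmetric about $\frac12$ and has constant density on $I$. Thus $\nu_t$ has mean $\frac12$, and the choice of $|I|$ gives $E\nu_t=\lambda$.

By symmetry, $\omega(\nu_s^0,\nu_t^0)=0$. Also $\omega(g_r,\nu_t^0)=0$, because the distribution function of $\nu_t^0$ is affine on $I$. The vector of Lemma 2.1 is therefore
$$v_s=\frac{A_1A_2}{72}\big(\zeta_s^1\,\overline{\zeta^2}-\zeta_s^2\,\overline{\zeta^1}\big),\tag{14}$$
where the bars denote means over $1,\dots,n$.

*Step 3: a lower bound.* If $\zeta^2$ satisfies (11), then $k^{-1}\sum_h|\overline{\zeta^2}_{(h)}|\le2|\overline{\zeta^2}|$. Consequently
$$\mathcal D(v)\ge\frac{\sqrt l\,A_1A_2}{72}\,\big|\overline{\zeta^2}\big|\Big(\frac1k\sum_{h=1}^k\big|\overline{\zeta^1}_{(h)}\big|-2\big|\overline{\zeta^1}\big|\Big).$$
The block means of $\zeta^1$ are centered and $1$-dependent. By (10), their second moments are at most $6(q_1/l)^2$, and (10) also controls an incomplete last block. By (11), their first absolute moments are at least $c_0q_1/(2l)$.

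By Chebyshev's inequality there is an absolute constant $K$ such that, for $k\ge K$, the last bracket is at least $c_0q_1/(4l)$ with probability at least $\frac12$. The two signals are independent. So (11) and (12) give, with an absolute constant $c_1>0$,
$$P\big(\mathcal D(v)\ge c_1\sqrt l\,e_i\big)\ge c_0/2.\tag{15}$$

*Step 4: superposition.* Pass to a further subsequence such that $\sqrt l\,e_i\ge8^j$ for the $j$th pair, and such that $q_1$ and $q_2$ at least double from each pair to the next. Let $V^{[j]}$ be independent building blocks for these pairs. Independently of them, let $(\iota_t)$ be i.i.d. with $P(\iota_t=j)=2^{-j}$ for $j\ge1$. Put
$$X_t=2^{-\iota_t}\big(1+V_t^{[\iota_t]}\big).$$
Then $X_t$ is uniform, and its conditional mean given all marks is $\frac32\sum_j4^{-j}=\frac12$. Hence the process lies in $\mathcal M$.

The interval $[2^{-j},2^{1-j}]$ has conditional probability $2^{-j}$ at all times. So comparisons between different such intervals cancel in $\omega$. For any sample size, the vector of Lemma 2.1 is thus $v=\sum_j4^{-j}v^{[j]}$, with $v^{[j]}$ as in (14).

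Reversing the sign of the first signal of $V^{[j]}$ preserves the joint law. It turns $v$ into $\tilde v=v-2\cdot4^{-j}v^{[j]}$, and
$$\max\big(\mathcal D(v),\mathcal D(\tilde v)\big)\ge4^{-j}\mathcal D(v^{[j]}).$$
For the pair $(l_j,n_j)$, (15) therefore gives $P(\mathcal D(v)\ge c_12^j)\ge c_0/4$. By Lemma 2.1, $\hat D_{n_j}$ is not bounded in probability.

*Step 5: the rates.* Let $Y_t$ consist of the values at time $t$ of all strong signals, the marks at time $t$ of all weak signals, and all noise at time $t$, including $\iota_t$. For a strong signal, $q/N\le q^{-a}$. Lemma 2.2, with the weak marks counted as noise, and the geometric growth of the lengths give
$$\alpha_m\le2\sum_{\text{strong},\ q>m}\frac qN=O(m^{-a}).$$

Now recompute $X_0$ after replacing every weak signal with $q>m$ by $0$. The result is $\mathcal F_{-m}^0$-measurable. The selection of components is unchanged, because weak signals have constant weights. A replaced signal matters only if it is nonzero and its component is selected. In that event $X_0$ moves by at most $|I|$. For a weak signal, $l^{-b}q/N\le q^{-b}$. Hence (13) gives
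$$\phi_m\le\sum_{\text{weak},\ q>m}A\,|I|\,\frac qN\le\sum_{\text{weak},\ q>m}q^{-b}=O(m^{-b}).\qquad∎$$

**Proof of Theorem 1.2(ii).** Apply Proposition 3.4 along a subsequence on which $l_n/n^\kappa\to\infty$. ∎

**Proof of Corollary 1.3.** If $a>1/3$ and $b>1/2$, then $\kappa>1$. Take $l=[\tau n]$. By (7) and (8), $\mathcal D(\rho-U)\to0$ in probability. Since $k$ is bounded, the term belonging to the first block also tends to zero. This is the linear approximation, and (B) gives the limit law.

If $a<1/3$ or $b<1/2$, then $\kappa<1$. Apply Proposition 3.4 with $l_j=j$ and $n_j=Kj$. For these pairs,
$$\hat D_n=\sqrt{\frac\pi{2K}}\;\sum_{i=1}^K\big|W_n(\tfrac iK)-W_n(\tfrac{i-1}K)\big|,\qquad W_n(0)=W_n(1)=0.$$
So $W_n(i/K)$ is not bounded in probability for some $0<i<K$. ∎

**Proof of Theorem 1.4.** We use a diagonal construction of the kind familiar from Ornstein and Weiss (1990). Let $w_0=1$ and $i_0=3$. For $j\ge1$ let $w_j=2^{-\lceil j/2\rceil}$, with $i_j=1$ for odd $j$ and $i_j=2$ for even $j$. Put $p_j=w_j/(w_0+\dots+w_j)$, so that $\sum p_j<\infty$.

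Episodes of level $j\ge1$ have a length $q_j$, to be chosen below. They start independently over times and levels, with probability $1-(1-p_j)^{1/q_j}$. Let $\chi_t^j$ indicate that $t$ lies in an episode of level $j$. Then $E\chi_t^j=p_j$.

For $j\le\infty$, draw $X_t^j$ from $G_{i_r}$, where $r$ is the highest level not exceeding $j$ that covers $t$. We take $r=0$ if there is none, and we use the same noise for all $j$. Identifying distributions with their distribution functions, the marginal law is
$$F_j=\frac{\sum_{r\le j}w_rG_{i_r}}{\sum_{r\le j}w_r},\qquad F_\infty=\lambda.$$
For finite $j$, the process $X^j$ is $m$-dependent for some $m$, and its marginal density is at most $3$. The process $X^\infty$ lies in $\mathcal M$. By Lemma 2.2 it is absolutely regular, since $\theta_m\le\sum_{j:\,q_j>m}p_j\to0$.

For $1\le j<\infty$ we have $F_j=F_{j-1}+p_j(G_{i_j}-F_{j-1})$. Also $\int F_j\,d\nu=\frac12+\frac12\omega(\nu,F_j)$ for every probability measure $\nu$. Hence
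$$E\big(F_j(X_t^j)\,\big|\,(\chi^j_s)_{s\in\mathbb Z}\big)=\text{const}+\delta_j\chi_t^j,\qquad \delta_j=\tfrac12\,\omega(G_{i_j},F_{j-1}).$$
In $F_{j-1}$, the weight of $G_3$ is strictly larger than each of the other two weights. By (2), $\delta_j\ne0$. Moreover, $\delta_j$ does not depend on the episode lengths.

The covariance of $\chi_0^j$ and $\chi_t^j$ equals $(1-p_j)^{1+|t|/q_j}-(1-p_j)^2$ for $|t|\le q_j$, and it vanishes otherwise. Taking conditional expectations does not increase the variance of a partial sum. So the limit variance (1) of $X^j$ satisfies
$$\sigma_{F_j}^2\ge \delta_j^2\,q_j\big((1-p_j)^{3/2}-(1-p_j)^2\big).$$

Start with $n_0=1$. At stage $j$, choose $q_j\ge n_{j-1}$ so large that $\sigma_{F_j}>j$. By the assumed consistency, we can then choose $n_j>n_{j-1}$ with
$$P\big(\hat\sigma_{n_j}(X_1^j,\dots,X_{n_j}^j)>j\big)\ge1-1/j.$$
An episode of level $r>j$ has length at least $n_j$. If it meets $[1,n_j]$, it contains $1$ or $n_j$. Thus $X^\infty$ and $X^j$ agree on $[1,n_j]$ with probability at least $1-2\sum_{r>j}p_r$. It follows that
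$$P\big(\hat\sigma_{n_j}(X^\infty_1,\dots,X^\infty_{n_j})>j\big)\to1.\qquad∎$$

## 4. Auxiliary results

The following known results were used above.

**Lemma 4.1** (Dehling and Philipp, 1982). *Let $\xi$ and $\eta$ be bounded random elements of a separable Hilbert space. Suppose they are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then, with an absolute constant $C$,*
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le C\alpha\,\|\xi\|_\infty\|\eta\|_\infty .$$

**Lemma 4.2** (Ibragimov and Linnik, 1971, Section 18.6). *Let $Z_i=g((Y_{i+j})_{j\in\mathbb Z})$ be bounded and centered, where $(Y_i)$ is stationary. Suppose that $\sum_m\alpha_m<\infty$ and $\sum_mE|Z_0-E(Z_0\mid\mathcal F_{-m}^m)|<\infty$. Then $\sigma^2=\sum_{j\in\mathbb Z}EZ_0Z_j$ converges, and $n^{-1/2}\sum_{i=1}^nZ_i$ converges in distribution to $N(0,\sigma^2)$.*

**Lemma 4.3** (Billingsley, 1968, Theorem 23.1). *Let $(Z_i)$ be a stationary ergodic martingale difference sequence with $EZ_0^2<\infty$. Then $n^{-1/2}\sum_{i=1}^{[nt]}Z_i$ converges weakly to a Brownian motion with variance $EZ_0^2$.*

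**Lemma 4.4** (Efron–Stein inequality; Steele, 1986). *Let $Z_1,\dots,Z_n$ be independent. Suppose that changing the $t$th argument of a measurable function $g$ changes its value by at most $c_t$. Then $\operatorname{Var}g(Z_1,\dots,Z_n)\le\frac12\sum_tc_t^2$.*
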